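\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\V}[1]{\mathbf{#1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title{Exact worst-case GMRES asymptotics for a two-field poroelasticity
preconditioner on generic boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-field block triangular preconditioner of Huang and Wang for Biot's model deteriorates when the storage coefficient vanishes and $T=\alpha^2/((\lambda+2\mu)\kappa\Delta t)$ is large. Their eigenvalue bound then gives $\mathcal O(T^{1/2})$ GMRES iterations. We determine how far this can be improved. We use their weak Galerkin discretization with Dirichlet conditions on rectangular meshes, exact arithmetic, the worst right-hand side, and the natural dual norm of the residual, and we let $h\to0$ before $T\to\infty$. For almost every box and almost every Poisson ratio in $(0,1/2)$, the convergence curve tends to an explicit hyperbolic secant. The iteration count is then asymptotic to an explicit multiple of $T^{1/3}$ in two dimensions and of $T^{3/8}$ in three. The same curve is an upper bound for every Lipschitz finite union of boxes and every Poisson ratio in $(0,1/2)$. The lower bound applies to all Krylov methods with this preconditioner and, up to a constant factor in the tolerance, to the Euclidean norm. Its main ingredient is a proof that, for these boxes and ratios, most eigenvalues of the coupled problem do not form tight clusters.
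\end{abstract}

\section{Introduction}

This paper concerns the cost of one implicit time step for Biot's equations with zero storage,
\begin{equation}
\begin{cases}
-\nabla\cdot\big(2\mu\varepsilon(\V u)+\lambda(\nabla\cdot\V u)\V I\big)+\alpha\nabla p=\V f &\text{in }\Omega,\\
\alpha\,\partial_t\nabla\cdot\V u-\kappa\Delta p=s &\text{in }\Omega,\\
\V u=0,\quad p=0 &\text{on }\partial\Omega .
\end{cases}
\label{biot}
\end{equation}
Here $\Omega\subset\mathbb R^d$ with $d=2$ or $3$, and the unknowns are the displacement $\V u$ and the pressure $p$. The Lam\'e constants $\lambda,\mu$, the Biot--Willis constant $\alpha$, and the permeability $\kappa$ are positive numbers. For a time step $\Delta t$ and Poisson ratio $\nu$, put
\begin{equation}
\epsilon=\frac{\mu}{\lambda+\mu}=1-2\nu\in(0,1),\qquad
T=\frac{\alpha^2}{(\lambda+2\mu)\,\kappa\,\Delta t}.
\label{params}
\end{equation}
Large $T$ corresponds to low permeability or short time steps.

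Huang and Wang \cite{HW} discretize Biot's model by a weak Galerkin (WG) method. Their two-field preconditioner $\mathcal P_2$ replaces the Schur complement by the flow block. For zero storage they place the preconditioned eigenvalues in an interval $[1,1+CT]$, and they identify large $T$ as the one regime in which $\mathcal P_2$ is ineffective. The Chebyshev bound for this interval is $\mathcal O(T^{1/2})$ iterations. On their finest mesh, however, multiplying $T$ by $1000$ raises the count only from $13$ to $126$. Other preconditioners avoid this growth; see Lee et al.\ \cite{LMW} and Adler et al.\ \cite{Adler}. The later papers \cite{HW2,HW3} of Huang and Wang work with three-field formulations. Our question is what $\mathcal P_2$ itself can achieve.

The preconditioned operator is the identity plus $T$ times a compact operator, and several results bear on operators of this form. Axelsson and Lindskog \cite{AL} bound the iteration count by annihilating the large eigenvalues and applying a Chebyshev polynomial to the rest; see also Spielman and Woo \cite{SW}. With Weyl's law, this argument already gives the exponents below as upper bounds, with larger constants. Francesconi et al.\ \cite{FKLR} study superlinear bounds expressed through Laplace eigenvalues. Beckermann and Kuijlaars \cite{BK,BK2} describe the $n$th root of the error by a constrained equilibrium problem, and prove sharpness under an assumption that the eigenvalues are separated. Beckermann and Helart \cite{BH} turn that estimate, for a class of spectra, into an inequality with a large universal factor. Lower bounds have been proved by Velikanov and Yarotsky \cite{VY} for constructed operators with power-law spectra, and by Derezi\'nski et al.\ \cite{DEM} for classes of matrices with outliers. These lower bounds do not apply to a prescribed differential operator. The difficulty is that a multiple eigenvalue costs GMRES no more than a simple one, while Weyl's law allows very high multiplicities.

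In this work we find the limiting convergence curve. Let $E_n(T)$ be the worst-case relative residual after $n$ steps, in the natural dual norm and in the limit $h\to0$. For almost every box $\Omega$ and almost every Poisson ratio, we prove that
\begin{equation}
E_n(T)=\sech\Big(\frac{C_d\,n^{1+1/d}}{|\Omega|^{1/d}\sqrt T}\Big)+o(1),
\qquad C_2=\tfrac43\sqrt{2\pi},\quad C_3=3\pi^{1/3},
\label{law}
\end{equation}
when $T\to\infty$ and the argument of $\sech$ has a finite positive limit. The number of steps needed to reach a fixed tolerance $tol\in(0,1)$ is therefore asymptotic to
\begin{equation}
\Big(\frac{9\,|\Omega|\,T}{32\pi}\arccosh^2\frac1{tol}\Big)^{1/3}\quad(d=2),
\qquad
\Big(\frac{|\Omega|\,T^{3/2}}{27\pi}\arccosh^3\frac1{tol}\Big)^{1/4}\quad(d=3).
\label{count}
\end{equation}
These expressions are asymptotic upper bounds for all domains and Poisson ratios considered here, so both the exponents and the constants are best possible. To our knowledge, no matching lower bound was known for this preconditioner, even for the exponent. Theorem~\ref{thm:main} gives the full statement.

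The eigenvalue problem behind \eqref{biot} does not separate on a box, because the displacement is clamped. It becomes nearly explicit in the incompressible limit $\epsilon=0$, where we show that most eigenvalues of a generic box have polynomial gaps. We then regard $\epsilon$ as a complex variable. Changing $\epsilon$ is a lower-order perturbation, so the logarithm of a weighted discriminant of the spectrum is a subharmonic function that almost attains its upper bound at $\epsilon=0$. It must then be close to that bound for most real $\epsilon$, which limits clustering.

Section~\ref{sec:setup} reduces the iteration to a polynomial problem, and Section~\ref{sec:spectrum} studies the spectrum on boxes. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} discusses its scope. The polynomial problem for general spectra is solved in Appendix~\ref{app}. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$.

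\section{Weak Galerkin discretization and two-field preconditioning}
\label{sec:setup}

In this section we recall the method of \cite{HW} and express its worst-case convergence through the spectrum of a compact operator. We assume that $\Omega$ is a bounded Lipschitz domain that is a finite union of axis-parallel boxes. Meshes are conforming, shape-regular, quasi-uniform partitions into such boxes.

\subsection{The discrete system}

A weak function $v=\{v^\circ,v^\partial\}$ has one value on each element and one on each face, and it vanishes on boundary faces. On an element $E$, its weak gradient is the lowest-order Raviart--Thomas field satisfying
\[
(\nabla_wv,\V w)_E=\langle v^\partial,\V w\cdot\V n\rangle_{\partial E}-(v^\circ,\nabla\cdot\V w)_E
\]
for all such fields $\V w$. On boxes this is the space used in \cite{HW}. Let $E$ have side lengths $h_i$, and let $v_i^\pm$ be the values on its two faces normal to direction $i$. A direct computation gives
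\begin{equation}
\|\nabla_wv\|_E^2=|E|\sum_{i=1}^d h_i^{-2}\big[(v_i^+-v_i^-)^2+3(v_i^++v_i^--2v^\circ)^2\big].
\label{energy}
\end{equation}
Vector functions are treated componentwise. Their weak divergence is $\nabla_w\cdot\V v=\Pi_h\operatorname{tr}\nabla_w\V v$, where $\Pi_h$ is the $L^2$ projection onto piecewise constants.

Let $A$, $B$, and $D$ be the matrices of the forms
\[
\mu(\nabla_w\V u,\nabla_w\V v)+(\lambda+\mu)(\nabla_w\cdot\V u,\nabla_w\cdot\V v),\qquad
-(\nabla_w\cdot\V u,q^\circ),\qquad
\kappa\Delta t\,(\nabla_wp,\nabla_wq).
\]
Up to a common scalar factor, the implicit Euler matrix and the preconditioner of \cite{HW} are
\[
\mathcal A_2=\begin{bmatrix}A&\alpha B^T\\ \alpha B&-D\end{bmatrix},\qquad
\mathcal P_2=\begin{bmatrix}A&\alpha B^T\\ 0&-D\end{bmatrix}.
\]
The right-hand side is $(\V b_1,\V b_2)$. The rows of $B$ and the entries of $\V b_2$ that belong to faces are zero. Arithmetic and block solves are taken to be exact.

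\subsection{Reduction to a polynomial problem}

We start from $\V x_0=(A^{-1}\V b_1,0)$, which is the zero vector when $\V b_1=0$. The initial residual has the form $\V r_0=(0,\V g_0)$. By a Krylov method we mean any method whose $n$th iterate lies in $\V x_0+\mathcal K_n(\mathcal P_2^{-1}\mathcal A_2,\mathcal P_2^{-1}\V r_0)$. This includes GMRES in any inner product, with or without restarts. Since
\[
\mathcal A_2\mathcal P_2^{-1}=\begin{bmatrix}I&0\\ \alpha BA^{-1}&I+\alpha^2BA^{-1}B^TD^{-1}\end{bmatrix},
\]
the $n$th residual is $\V r_n=(0,\V g_n)$ with $\V g_n=\pi_n(I+\alpha^2BA^{-1}B^TD^{-1})\V g_0$. Here $\pi_n$ belongs to the set $\mathbb P_n^1$ of real polynomials of degree at most $n$ with value $1$ at $0$.

Define self-adjoint operators on piecewise constants by
\[
(L_hq,q)=\min_{v^\circ=q}\|\nabla_wv\|^2,\qquad
\Sigma_hq=\nabla_w\cdot\V u_h,\qquad
G_h=(1+\epsilon)\Sigma_h(\epsilon+\Sigma_h)^{-1},
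\]
where $(\nabla_w\V u_h,\nabla_w\V v)=(q,\nabla_w\cdot\V v)$ for all $\V v$. We have $0\le\Sigma_h\le d$. By the Woodbury identity, $BA^{-1}B^T$ is the matrix of the form $(\lambda+2\mu)^{-1}(G_hp^\circ,q^\circ)$. Hence the weak functions $\rho_n=D^{-1}\V g_n$ satisfy
\begin{equation}
\rho_n^\circ=\pi_n(X_h)\rho_0^\circ,\qquad X_h=I+TL_h^{-1}G_h,\qquad
\|\V g_n\|_{D^{-1}}^2=\kappa\Delta t\,(L_h\rho_n^\circ,\rho_n^\circ).
\label{reduction}
\end{equation}
The operator $X_h$ is self-adjoint in the last inner product. For self-adjoint matrices the worst-case minimal residual equals the min-max value on the spectrum \cite{GG}. Thus
\begin{equation}
E_n^h(T):=\max_{\V g_0\ne0}\min_{\pi_n\in\mathbb P_n^1}\frac{\|\V g_n\|_{D^{-1}}}{\|\V g_0\|_{D^{-1}}}
=\min_{\pi_n\in\mathbb P_n^1}\max_{x\in\spec X_h}|\pi_n(x)| .
\label{minmax}
\end{equation}
The inner minimum on the left is attained by right-preconditioned GMRES in the inner product $\diag(A^{-1},D^{-1})$. The maximum is attained with $\V b_1=0$.

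\subsection{The limit of fine meshes}

Let $L$ be the Dirichlet Laplacian. Let $\Sigma q=\nabla\cdot\V u$, where $\V u\in H_0^1(\Omega)^d$ solves $(\nabla\V u,\nabla\V v)=(q,\nabla\cdot\V v)$ for all $\V v$. The operator $\Sigma$ annihilates constants. On functions of mean zero it satisfies $\beta^2\le\Sigma\le1$, where $\beta>0$ is the inf-sup constant of $\Omega$.

For $\operatorname{Re}z>-\beta^2$, let $G_z$ be zero on constants and $(1+z)\Sigma(z+\Sigma)^{-1}$ on functions of mean zero, and put
\[
K_z=L^{-1/2}G_zL^{-1/2}.
\]
These families are holomorphic in $z$. Writing $\bar q$ for the mean of $q$, we have $G_0q=q-\bar q$ and
\begin{equation}
\beta^2G_0\le G_\epsilon\le I\qquad(0\le\epsilon\le1).
\label{Gbounds}
\end{equation}
Let $t_1(\epsilon)\ge t_2(\epsilon)\ge\cdots$ be the square roots of the positive eigenvalues of $K_\epsilon$, counted with multiplicity.

\begin{lem}
\label{lem:limit}
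For fixed $\epsilon\in(0,1)$, $T$, and $n$,
\[
\lim_{h\to0}E_n^h(T)=E_n(T):=\min_{\pi_n\in\mathbb P_n^1}\sup_j|\pi_n(1+Tt_j(\epsilon)^2)| .
\]
Moreover, $L_h^{-1}\Pi_h\to L^{-1}$ in norm and $G_h\Pi_h\to G_\epsilon$ strongly on $L^2(\Omega)$.
\end{lem}

\begin{proof}
We use two standard facts. First, let $Q_hv$ consist of the element and face means of $v\in H_0^1$. Then $\nabla_wQ_hv$ is the elementwise projection of $\nabla v$, so it tends to $\nabla v$.

Second, if $\|\nabla_wv_h\|$ is bounded as $h\to0$, then along a subsequence $v_h^\circ\to v$ and $\nabla_wv_h\rightharpoonup\nabla v$ in $L^2$, with $v\in H_0^1$. Indeed, \eqref{energy} dominates the finite volume $H_0^1$ norm of $v_h^\circ$, so the discrete Poincar\'e and Rellich theorems \cite{EGH} apply. The limit is identified from $(\nabla_wv_h,I_h\V w)=-(v_h^\circ,\nabla\cdot\V w)$, where $\V w\in C^\infty(\mathbb R^d)^d$ and $I_h$ is the Raviart--Thomas interpolant.

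Testing the discrete Poisson problem with $Q_hv$ now shows that $L_h^{-1}\Pi_hq_h\to L^{-1}q$ whenever $q_h\rightharpoonup q$. As $L^{-1}$ is compact, this is norm convergence. Similarly, the function $\V u_h$ defining $\Sigma_h\Pi_hq$ satisfies $\nabla_w\V u_h\rightharpoonup\nabla\V u$. This convergence is strong because $\|\nabla_w\V u_h\|^2=(q,\nabla_w\cdot\V u_h)\to\|\nabla\V u\|^2$. Hence $\Sigma_h\Pi_h\to\Sigma$ and $G_h\Pi_h\to G_\epsilon$ strongly.

It follows that $L_h^{-1/2}G_hL_h^{-1/2}\Pi_h\to K_\epsilon$ in norm. Since $G_h1=0$, the point $1$ lies in $\spec X_h$, and so $\spec X_h\to\spec(I+TK_\epsilon)$ in the Hausdorff metric. The limit set is infinite. The extremal polynomials in \eqref{minmax} therefore have bounded coefficients, and the min-max values converge.
\end{proof}

\section{The limiting spectrum on boxes}
\label{sec:spectrum}

We write Weyl's constant and the corresponding model sequence as
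\[
W=\frac{|\Omega|}{4\pi}\quad(d=2),\qquad W=\frac{|\Omega|}{6\pi^2}\quad(d=3),\qquad \hat t_j=(W/j)^{1/d}.
\]
Call a strictly decreasing positive sequence $(t_j)$ \emph{regular} if, for some $\gamma\in(0,1]$,
\begin{equation}
t_j=\hat t_j\big(1+\mathcal O(j^{-\gamma})\big)
\qquad\text{and}\qquad
\sum_{i\ne j}\log^+\frac{t_j^2}{|t_i-t_j|}=\mathcal O(j^{1-\gamma}).
\label{regular}
\end{equation}
Call a set of indices \emph{sparse} if it has $\mathcal O(j^{1-c})$ elements below $j$. Deleting a sparse set preserves regularity, possibly with a smaller $\gamma$. The goal of this section is to show that $(t_j(\epsilon))$ generically has a regular subsequence.

Let $\Omega=\prod_i(0,\ell_i)$. The eigenvalues of $L$ are $\Lambda_a=\pi^2\sum_ia_i^2/\ell_i^2$, where $a\in\mathbb N^d$, and the normalized eigenfunctions $\phi_a$ are products of sines. Counting lattice points shows that the decreasing arrangement $(t_j^D)$ of the numbers $\Lambda_a^{-1/2}$ satisfies
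\begin{equation}
t_j^D\le\hat t_j,\qquad t_j^D=\hat t_j\big(1+\mathcal O(j^{-1/d})\big).
\label{lattice}
\end{equation}
Let $U$ be the open disc with center $1/2$ and radius $(1+\beta^2)/2$. It contains $[0,1]$, and $G_z$ is bounded on it.

\subsection{The Poisson ratio as a lower-order perturbation}

We write $s_j(\cdot)$ for singular values. The next proof uses the classical fact that $\Sigma$ is the identity on $\Delta H_0^2(\Omega)$; see Crouzeix \cite{Cr}.

\begin{lem}
\label{lem:weyl}
Uniformly for $z\in U$ and $\epsilon\in[0,1]$,
\[
s_j\big((I-G_z)L^{-1/2}\big)\le Cj^{-1/(d-1)},\qquad t_j(\epsilon)=\hat t_j\big(1+\mathcal O(j^{-1/9})\big).
\]
\end{lem}

\begin{proof}
Let $Y_m$ be the span of the $\phi_a$ with all $a_i\le m$. The condition $\partial_{\V n}\psi=0$ on $\partial\Omega$ defines a subspace of $Y_m$ of codimension at most $2dm^{d-1}$. For $\psi$ in this subspace, $\nabla\psi\in H_0^1(\Omega)^d$ and $(\nabla\nabla\psi,\nabla\V v)=(\Delta\psi,\nabla\cdot\V v)$. Thus $\Sigma\Delta\psi=\Delta\psi$.

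Let $R$ be the orthogonal projection onto $\ker(I-\Sigma)^\perp$. Both $\Delta$ and $L^{-1/2}$ map $Y_m$ onto itself. So $RL^{-1/2}$ has rank at most $2dm^{d-1}$ on $Y_m$, and it has norm at most $C/m$ on $Y_m^\perp$. Therefore $s_j(RL^{-1/2})\le Cj^{-1/(d-1)}$. The first claim follows from $I-G_z=(I-G_z)R$.

Likewise $I-G_\epsilon^{1/2}=(I-G_\epsilon^{1/2})R$. Since $t_j(\epsilon)=s_j(G_\epsilon^{1/2}L^{-1/2})$, we get
\[
t_{j+i}^D-Ci^{-1/(d-1)}\le t_j(\epsilon)\le t_j^D .
\]
By \eqref{lattice}, the choice $i=\lceil j^{1-1/d^2}\rceil$ gives a relative error $\mathcal O(j^{-1/d^2})$.
\end{proof}

For complex $z$ we work with the compression $K_z^{(m)}$ of $K_z$ to the first $m$ Dirichlet eigenfunctions. The following argument is Kahan's \cite{Ka}, carried out in a Schatten norm $\|\cdot\|_r$.

\begin{lem}
\label{lem:match}
Let $r=d-\frac12$. For all $z\in U$ and all $m$, the eigenvalues of $K_z^{(m)}$ can be written as $\tau_1^2,\dots,\tau_m^2$ with
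\begin{equation}
\sum_j|\tau_j-\hat t_j|^r\le C_0,
\label{match}
\end{equation}
where $C_0$ is independent of $z$ and $m$. For $\epsilon\in[0,1]$, the infinite sequence $\tau_j=t_j(\epsilon)$ also satisfies \eqref{match}.
\end{lem}

\begin{proof}
Let $\mathsf L$ and $\mathsf G$ be the compressions of $L^{-1/2}$ and $G_z$, and set
\[
\mathsf H=\begin{bmatrix}0&\mathsf L\\ \mathsf L&0\end{bmatrix},\qquad
\mathsf B=\begin{bmatrix}0&\mathsf L\\ \mathsf G\mathsf L&0\end{bmatrix}.
\]
The Hermitian matrix $\mathsf H$ has eigenvalues $\pm t_j^D$. The eigenvalues of $\mathsf B$ are $\pm\tau_j$, where the $\tau_j^2$ are those of $K_z^{(m)}$ and we arrange that $\operatorname{Re}\tau_1\ge\dots\ge\operatorname{Re}\tau_m\ge0$. Since $r>d-1$, Lemma~\ref{lem:weyl} gives $\|\mathsf B-\mathsf H\|_r\le C$. Hence $\|\mathsf B-\mathsf B^*\|_r\le C$.

In a Schur basis write $\mathsf B=\mathsf E+\mathsf N$, with $\mathsf E$ diagonal and $\mathsf N$ strictly upper triangular. Then $\mathsf N$ is the strictly upper triangular part of $\mathsf B-\mathsf B^*$, and $2i\operatorname{Im}\mathsf E$ is its diagonal. Matsaev's theorem states that triangular truncation is bounded in $\|\cdot\|_r$ for $1<r<\infty$, independently of the dimension \cite[Ch.~III]{GK}. So $\|\mathsf N\|_r$, $\|\operatorname{Im}\mathsf E\|_r$, and $\|\operatorname{Re}\mathsf E-\mathsf H\|_r$ are bounded.

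The $\ell^r$ distance between the ordered eigenvalues of two Hermitian matrices is at most the $\|\cdot\|_r$ distance between the matrices \cite[Ch.~III]{Bh}. Thus $\sum|\tau_j-t_j^D|^r\le C$. By \eqref{lattice}, $\sum|t_j^D-\hat t_j|^r<\infty$, and \eqref{match} follows. For real $\epsilon$, let $m\to\infty$ and use Fatou's lemma.
\end{proof}

Choose $\varphi_j\in H_0^1(\Omega)$ with $L^{-1}G_\epsilon\varphi_j=t_j(\epsilon)^2\varphi_j$ and $(G_\epsilon\varphi_i,\varphi_j)=\delta_{ij}$.

\begin{lem}
\label{lem:mean}
For $\epsilon\in[0,1]$ and $k\ge1$, we have $\sum_{t_j(\epsilon)\ge1/k}\bar\varphi_j^{\,2}\le Ck$.
\end{lem}

\begin{proof}
Let $q=\sum c_j(\varphi_j-\bar\varphi_j)$, summed over these $j$, with $\sum c_j^2=1$. Then $\|q\|\le1/\beta$ by \eqref{Gbounds}, and $\|\nabla q\|^2=\sum c_j^2t_j(\epsilon)^{-2}\le k^2$. On $\partial\Omega$, $q$ equals the constant $-\sum c_j\bar\varphi_j$. The trace inequality $\|q\|_{\partial\Omega}^2\le C\|q\|(\|q\|+\|\nabla q\|)$ gives $(\sum c_j\bar\varphi_j)^2\le Ck$. Now maximize over $(c_j)$.
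\end{proof}

\subsection{Eigenvalue gaps in the incompressible limit}

\begin{lem}
\label{lem:base}
For almost every $(\ell_1,\dots,\ell_d)$, the sequence $(t_j(0))$ has a subsequence $(t_j')$ with
\[
t_j'=\hat t_j\big(1+\mathcal O(j^{-1/21})\big),\qquad t_j'-t_{j+1}'\ge(2j)^{-C}.
\]
\end{lem}

\begin{proof}
Let $k$ range over large powers of $2$, and put $\delta_k=k^{11/6-d}$.

\emph{Dirichlet eigenvalues.} Draw $(\ell_i^{-2})_i$ uniformly from a compact cube in $(0,\infty)^d$. The difference $\Lambda_a-\Lambda_b$ is linear in these variables, and one of its coefficients has modulus at least $c|a-b|^2$. So $|\Lambda_a-\Lambda_b|\le\delta$ has probability at most $C\delta/|a-b|^2$. The expected number of such pairs $a\ne b$ with $\Lambda_a,\Lambda_b\le4k^2$ is at most $C\delta k^{2d-2}\log k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely all $\Lambda_a$ are distinct and, for large $k$,
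\begin{enumerate}
\item[(i)] the $\Lambda_a\le4k^2$ are at least $k^{-5}$ apart;
\item[(ii)] at most $k^{d-1/7}$ pairs of them are within $2\delta_k$ of each other.
\end{enumerate}
Fix a box with these properties.

\emph{The secular equation.} The numbers $\Lambda=t_j(0)^{-2}$ are the eigenvalues of $-\Delta\varphi=\Lambda(\varphi-\bar\varphi)$ in $H_0^1$. The integral $m_a=\int_\Omega\phi_a$ vanishes unless all $a_i$ are odd. In that case $|m_a|\asymp(a_1\cdots a_d)^{-1}$, and we call $\Lambda_a$ a \emph{pole}. Every other $\Lambda_a$ remains an eigenvalue. We call the remaining eigenvalues, whose eigenfunctions lie in the closed span of the $\phi_a$ with $m_a\ne0$, \emph{shifted}.

For a shifted eigenvalue put $q=\varphi-\bar\varphi$, with $\|q\|=1$, and $\xi=-\bar\varphi$. Testing the equation with $\phi_a$ gives
\begin{equation}
(\Lambda_a-\Lambda)(q,\phi_a)=\xi\Lambda_am_a .
\label{coef}
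\end{equation}
If $\xi=0$, then $\varphi$ would be a multiple of a single $\phi_a$ with $m_a\ne0$, contradicting $\bar\varphi=0$. So $\xi\ne0$ and $\Lambda$ is not a pole. As $q$ has mean zero,
\begin{equation}
\sum_{m_a\ne0}\frac{m_a^2\Lambda_a}{\Lambda_a-\Lambda}=0 .
\label{secular}
\end{equation}
The left side increases strictly between poles, and \eqref{coef} determines $q$ up to sign. Hence there is at most one shifted eigenvalue between consecutive poles, and none below the first.

Let $\Lambda\le k^2$ be shifted, and let $\Lambda_a$ be the nearest pole. Then $\Lambda_a\le2k^2$. By (i) and $\sum m_b^2=|\Omega|$, the other terms of \eqref{secular} total $\mathcal O(k^7)$, while $m_a^2\Lambda_a\ge ck^{-6}$. Thus $|\Lambda-\Lambda_a|\ge ck^{-13}$. Consequently the shifted eigenvalues up to $k^2$ are at least $ck^{-13}$ apart.

\emph{Most shifted eigenvalues lie near a pole.} Call a shifted $\Lambda\le k^2$ \emph{far} if its distance to every pole is at least $\delta_k$. Far eigenvalues are at least $2\delta_k$ apart. By Lemma~\ref{lem:mean}, at most $Ck^{5/3}$ of them have $|\xi|>k^{-1/3}$. For each of the others, \eqref{coef} shows that the modes with $\Lambda_a>4k^2$ contribute at most $2\xi^2|\Omega|\le\frac12$ to $\|q\|^2$. Therefore
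\[
\frac12\le\sum_{\Lambda_a\le4k^2}|(q,\phi_a)|
\le4k^{5/3}\sum_{\text{poles }\Lambda_a\le4k^2}\frac{|m_a|}{|\Lambda_a-\Lambda|}.
\]
Sum this inequality over these $\Lambda$. For each pole, $\sum_\Lambda|\Lambda_a-\Lambda|^{-1}\le C\delta_k^{-1}\log k$, and also $\sum_{\Lambda_a\le 4k^2}|m_a|\le C\log^dk$. The number of far eigenvalues is thus at most
\[
Ck^{5/3}+Ck^{d-1/6}\log^{d+1}k=\mathcal O(k^{d-1/7}).
\]

\emph{Deletion.} Delete each shifted $\Lambda\in(k^2/4,k^2]$ that lies within $\delta_k$ of an unshifted eigenvalue $\Lambda_b$. Either $\Lambda$ is far, or its nearest pole and $\Lambda_b$ form one of the pairs in (ii). A pole is nearest to at most two shifted eigenvalues, so $\mathcal O(k^{d-1/7})$ eigenvalues are deleted. Do this for all large $k$, and delete finitely many initial terms as well. The remaining eigenvalues have polynomial gaps. Among the first $j$ terms, $\mathcal O(j^{1-1/(7d)})$ have been removed, and Lemma~\ref{lem:weyl} gives the stated asymptotics.
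\end{proof}

\subsection{Continuation to almost every Poisson ratio}

Subharmonic functions of the spectrum are a standard tool in spectral theory \cite{Au}. Discriminants have also been used to bound eigenvalue gaps of random operators by Dietlein and Elgart \cite{DE}. Here we need the upper and lower bounds for the discriminant to agree to leading order, and Lemmas~\ref{lem:match} and~\ref{lem:base} provide this.

\begin{pro}
\label{pro:generic}
Let the box satisfy the conclusion of Lemma~\ref{lem:base}. Then $(t_j(\epsilon))$ has a regular subsequence for almost every $\epsilon\in(0,1)$.
\end{pro}

\begin{proof}
Let $M$ be a large power of $2$, and put $\theta=1/50$, $\delta=M^{-\theta}$, and $S=\lceil M^{1+\theta}\rceil$. For $x\in\mathbb C^M$ define
\begin{align*}
\Psi(x)&=\sum_{i\ne j}\log|x_i-x_j|+S\sum_j\log|x_j|,\\
\Psi_\delta(x)&=\sum_{i\ne j}\psi(x_i,x_j)+S\sum_j\log|x_j|,
\qquad \psi(x,x')=\log\max\{|x-x'|,\delta|x|,\delta|x'|\}.
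\end{align*}
When the entries are distinct and nonzero, $\Psi_\delta=\Psi+\mathcal C$, where
\[
\mathcal C(x)=\sum_{i\ne j}\log^+\frac{\delta\max(|x_i|,|x_j|)}{|x_i-x_j|}\ge0
\]
measures clustering. Put $\hat\Psi=\Psi_\delta(\hat t_1^{\,2},\dots,\hat t_M^{\,2})$.

\emph{Step 1: an upper bound.} Let $(\tau_j)$ satisfy \eqref{match}. Let $J$ be a set of $M$ indices, of which $q$ exceed $M$, and let $x_J=(\tau_j^2)_{j\in J}$. We claim that
\begin{equation}
\Psi_\delta(x_J)+cM^\theta q^2\le\hat\Psi+C_1M^{2-\theta}\log^2M .
\label{upperPsi}
\end{equation}
Put $\eta_j=|\tau_j-\hat t_j|/\hat t_{2M}$. H\"older's inequality gives
\[
\sum_{j\in J}\eta_j\le CM^{1-1/r+1/d}\le CM^{14/15}.
\]
We have $\log|\tau_j|\le\log\hat t_{\min(j,2M)}+\eta_j$. The $q$ indices above $M$ lower the sum of the first terms by at least $\frac1d\sum_{i\le q}\log(1+i/M)\ge cq^2/M$. Hence
\[
\sum_{j\in J}\log|\tau_j|\le\sum_{j\le M}\log\hat t_j-cq^2/M+CM^{14/15}.
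\]
For $j\le M$ we have $|\tau_j^2-\hat t_j^{\,2}|\le\hat t_j^{\,2}\big((1+\eta_j)^2-1\big)$. For $i,j\le M$ it follows that
\begin{equation}
\psi(\tau_i^2,\tau_j^2)\le\psi(\hat t_i^{\,2},\hat t_j^{\,2})+2(\eta_i+\eta_j)/\delta .
\label{pair}
\end{equation}
At most $2qM$ pairs in $J$ contain an index above $M$, and each contributes at most $C$. At most $2qM$ pairs of $\hat\Psi$ are absent from $J$, and each of those is at least $-C\log M$. Altogether,
\[
\Psi_\delta(x_J)\le\hat\Psi+CM^{2+\theta-1/15}+CqM\log M-cM^\theta q^2 .
\]
Young's inequality applied to the third term proves \eqref{upperPsi}.

\emph{Step 2: near equality at $\epsilon=0$.} Let $x'=(t_j'^{\,2})_{j\le M}$ with $t_j'$ from Lemma~\ref{lem:base}. The relative errors between $t_j'$ and $\hat t_j$ sum to $\mathcal O(M^{20/21})$. Using \eqref{pair} with the two sequences exchanged, we get
\[
\Psi_\delta(x')\ge\hat\Psi-CM^{2+\theta-1/21}\ge\hat\Psi-CM^{2-\theta}.
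\]
A pair contributes to $\mathcal C(x')$ only if $|i-j|\le CM^{1-\theta}$. Because the gaps are polynomial, it then contributes at most $C\log M$. Thus
\begin{equation}
\Psi(x')\ge\hat\Psi-CM^{2-\theta}\log M .
\label{lowerPsi}
\end{equation}

\emph{Step 3: subharmonicity.} Let $u_m(z)$ be the maximum of $\Psi$ over $M$-tuples of eigenvalues of $K_z^{(m)}$. We have $\Psi=\log|g|$ for a polynomial $g$. Substitute for the $i$th variable of $g$ the matrix $K_z^{(m)}$ acting on the $i$th factor of $(\mathbb C^m)^{\otimes M}$. Triangularization shows that $u_m(z)$ is the logarithm of the spectral radius of the resulting matrix. This matrix is holomorphic in $z$, so $u_m$ is subharmonic by Vesentini's theorem \cite[Ch.~III]{Au}.

For $\epsilon\in[0,1]$, $u_m(\epsilon)$ converges as $m\to\infty$ to the corresponding maximum $u(\epsilon)$ for $K_\epsilon$. In particular $u_m(0)$ is finite for large $m$. By \eqref{upperPsi}, the function
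\[
v_m=\hat\Psi+C_1M^{2-\theta}\log^2M-u_m
\]
is nonnegative and superharmonic on $U$.

Every nonnegative superharmonic function $w$ on $U$ satisfies $\int_0^1w\,d\epsilon\le Cw(0)$. To see this, use the Riesz decomposition. Harnack's inequality controls the harmonic part. For the potential part, the Green function of the disc obeys
\[
\int_0^1g_U(\epsilon,\zeta)\,d\epsilon\le C\operatorname{dist}(\zeta,\partial U)\le Cg_U(0,\zeta).
\]
Let $v=\lim v_m$ on $[0,1]$. Fatou's lemma and \eqref{lowerPsi} give $\int_0^1v\,d\epsilon\le CM^{2-\theta}\log^2M$. By Markov's inequality and the Borel--Cantelli lemma, almost every $\epsilon$ has $v(\epsilon)\le M^{2-\theta/2}$ for all large dyadic $M$.

\emph{Step 4: extraction.} Fix such an $\epsilon$, and write $t_j=t_j(\epsilon)$. Let $J$ index a tuple that attains $u(\epsilon)$. Its entries are distinct and nonzero, and \eqref{upperPsi} gives
\[
\mathcal C(x_J)\le M^{2-\theta/2},\qquad q\le CM^{1-3\theta/4}.
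\]
Put $\gamma=\theta/4$. Keep those $j\in J\cap(M/2+M^{1-\gamma},M]$ for which the sum over $i$ in $\mathcal C(x_J)$ is at most $M^{1-\gamma}$. This omits $\mathcal O(M^{1-\gamma})$ indices of $(M/2,M]$. Take the union of the kept indices over all large dyadic $M$.

By Lemma~\ref{lem:weyl}, the resulting subsequence satisfies the first condition in \eqref{regular}. The same lemma shows that a term $t_j$ of block $M$ has relative distance at least $cM^{-\gamma}>t_j$ from the other blocks. So other blocks do not contribute to the second condition. Within the block,
\[
\frac{t_j^2}{|t_i-t_j|}\le\frac{\delta t_j}{2|t_i-t_j|}\le\frac{\delta\max(t_i^2,t_j^2)}{|t_i^2-t_j^2|},
\]
and the second condition follows from the choice of the kept indices.
\end{proof}

\section{Worst-case convergence of GMRES}
\label{sec:main}

\subsection{The limiting convergence curve}

Implementations commonly monitor the Euclidean norm $|\cdot|_2$ of the preconditioned residual. We therefore also define
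\[
\tilde E_n^h(T)=\sup_{\V b_1=0,\ \V b_2\ne0}\ \min_{\pi_n\in\mathbb P_n^1}
\frac{|\mathcal P_2^{-1}\V r_n|_2}{|\mathcal P_2^{-1}\V r_0|_2}.
\]

\begin{thm}
\label{thm:main}
In the setting of Section~\ref{sec:setup}, fix $\Omega$, $\alpha$, $\lambda$, and $\mu$. Let $T\to\infty$ and $n\to\infty$ in such a way that
\[
\frac{C_d\,n^{1+1/d}}{|\Omega|^{1/d}\sqrt T}\to\sigma\in(0,\infty),
\]
with $C_d$ as in \eqref{law}.
\begin{enumerate}
\item[(a)] For every such $\Omega$ and every $\epsilon\in(0,1)$, $\limsup E_n(T)\le\sech\sigma$.
\item[(b)] For almost every choice of side lengths of a box $\Omega$, and then for almost every $\epsilon\in(0,1)$,
\[
\lim E_n(T)=\sech\sigma .
\]
The exceptional sets do not depend on $\sigma$.
\item[(c)] For every box and every $\epsilon\in(0,1)$, $\limsup\,\sup_hE_n^h(T)\le\sech(\sigma/\sqrt{1+\epsilon})$, where the supremum is over uniform meshes.
\item[(d)] For the boxes and values of $\epsilon$ in (b),
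\[
\liminf_{T\to\infty}\,\liminf_{h\to0}\tilde E_n^h(T)\ge c\sech\sigma ,
\]
where $c>0$ depends only on $\Omega$, $\alpha/\mu$, and the mesh regularity constants.
\end{enumerate}
\end{thm}

\begin{proof}
Substitute $x=1+Tt^2$. Polynomials of degree $n$ in $x$ become even polynomials of degree $2n$ in $t$, and $x=0$ becomes $t=iT^{-1/2}$. Hence $E_n(T)=1/F_n(T^{-1/2})$, where $F_n$ is the extremal function \eqref{Fn} of the sequence $(t_j(\epsilon))$. The constant $V$ in \eqref{omega} equals $|\Omega|/(2\pi)$ for $d=2$ and $|\Omega|/(8\pi)$ for $d=3$. The hypothesis therefore reads $\omega_nT^{-1/2}\to\sigma$.

(a) By \eqref{Gbounds} and Weyl's law for $L$, every $W'>W$ satisfies $t_j(\epsilon)\le(W'/j)^{1/d}$ for large $j$. Apply Proposition~\ref{pro:upper} with $W'$, and let $W'\downarrow W$.

(b) Lemma~\ref{lem:base} and Proposition~\ref{pro:generic} give a regular subsequence. Passing to a subsequence can only increase $F_n$. So Proposition~\ref{pro:lower} gives $\liminf E_n(T)\ge\sech\sigma$.

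(c) On a uniform mesh, sampled products of sines diagonalize $L_h$. Minimizing \eqref{energy} over the face values gives the eigenvalues
\[
\sum_ih_i^{-2}\,\frac{6(1-\cos\vartheta_i)}{2+\cos\vartheta_i},\qquad
\vartheta_i=\frac{\pi a_ih_i}{\ell_i},\quad 1\le a_i\le\ell_i/h_i .
\]
Each is at least $\Lambda_a$, because $6(1-\cos\vartheta)\ge\vartheta^2(2+\cos\vartheta)$ on $[0,\pi]$. Also $G_h\le1+\epsilon$. By \eqref{lattice}, the $j$th largest eigenvalue of $L_h^{-1}G_h$ is at most $(1+\epsilon)\hat t_j^{\,2}$. Extend the list of positive eigenvalues to an infinite positive sequence with the same bound. This can only increase the min-max value. Now apply the uniform estimate of Proposition~\ref{pro:upper}, with $(1+\epsilon)T$ in place of $T$.

(d) By Lemma~\ref{lem:mean}, the indices with $|\bar\varphi_j|>1$ form a sparse set. Delete them from the regular subsequence, and let $E'$ be the min-max value over the remaining points $x_j=1+Tt_j(\epsilon)^2$. Proposition~\ref{pro:lower} gives $\liminf E'\ge\sech\sigma$.

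Fix $T$ and $n$. Some finite subset of these points has min-max value at least $E'/2$. By \cite{GG}, there are weights on this subset with $\sum c_j^2=1$ and
\[
\sum c_j^2\pi_n(x_j)^2\ge(E'/2)^2\qquad\text{for all }\pi_n\in\mathbb P_n^1 .
\]
Averaging over signs shows that the signs of the $c_j$ can be chosen with $|\sum c_j\bar\varphi_j|\le1$. Put $\rho=\sum c_j\varphi_j$ and $X=I+TL^{-1}G_\epsilon$. Then \eqref{Gbounds} gives
\[
\|\rho\|^2\le\beta^{-2}+|\Omega|,\qquad \|\pi_n(X)\rho\|\ge E'/2 .
\]

Take $\V b_1=0$, and let $\V b_2$ be the load vector of $\kappa\Delta t\,L\rho\in L^2(\Omega)$. As $h\to0$, $\|\nabla_w\rho_0\|$ stays bounded, and $X_h^i\rho_0^\circ\to X^i\rho$ for $0\le i\le n$ by Lemma~\ref{lem:limit}. These limits are linearly independent, since at least $n+1$ weights are nonzero. Hence $\min_{\pi_n}\|\rho_n^\circ\|\ge E'/2-o(1)$.

Finally, $\mathcal P_2^{-1}\V r_n=(\V u_n,-\rho_n)$, where $\V u_n=\alpha A^{-1}B^T\rho_n$ and $\|\nabla_w\V u_n\|\le\sqrt d\,(\alpha/\mu)\|\rho_n^\circ\|$. By \eqref{energy}, every weak function satisfies
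\[
c\|v^\circ\|\le h^{d/2}|v|_2\le C\big(\|v^\circ\|+h\|\nabla_wv\|\big).
\]
With the discrete Poincar\'e inequality, we obtain $h^{d/2}|\mathcal P_2^{-1}\V r_0|_2\le C+o(1)$ and $h^{d/2}|\mathcal P_2^{-1}\V r_n|_2\ge cE'-o(1)$.
\end{proof}

Since $E_n(T)$ is nonincreasing in $n$, part (b) gives the iteration counts \eqref{count}. In particular, no mesh-independent bound for $\mathcal P_2$ in this norm can be asymptotically smaller on these boxes. Part (c) shows that the order $T^{d/(2d+2)}$ suffices on all uniform meshes at once. By part (d), this order is also necessary under the Euclidean stopping test when $tol<c$, for any Krylov method.

\subsection{Symmetric boxes and the reported iteration counts}

Some boxes must be excluded in Theorem~\ref{thm:main}(b). On the unit square, $K_\epsilon$ splits into four parity classes under the two midline reflections. Exchanging the coordinates shows that two of these classes have the same spectrum. By \eqref{Gbounds}, each class has at most $(W/4+o(1))k^2$ values $t_j\ge1/k$. Apply Proposition~\ref{pro:upper} to the distinct values. For every $\epsilon\in(0,1)$, the count is then asymptotically at most $(3/4)^{1/3}$ times the value in \eqref{count}.

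Symmetry can also change the exponent. On the unit cube the Dirichlet eigenvalues are integer multiples of $\pi^2$, and $K_0$ is a rank-one perturbation of $L^{-1}$. So only $\mathcal O(k^2)$ distinct values $t_j(0)$ exceed $1/k$. If $\epsilon\to0$ is taken after $h\to0$ and before $T\to\infty$, Proposition~\ref{pro:upper} with $d=2$ shows that $\mathcal O(T^{1/3})$ steps suffice.

The counts $13$ and $126$ quoted in the introduction are those of \cite{HW} for $h=1/256$, $\lambda=1.4286$, and $\Delta t=10^{-3}$ and $10^{-6}$. Their ratio is $9.7$. The exponent $1/3$ predicts $10$, while the exponent $1/2$ predicts $31.6$. This agreement is only indicative, since those runs use a square, restarts, and one particular right-hand side.

\section{Conclusions}
\label{sec:concl}

For zero storage, the eigenvalue interval in \cite{HW} has the right size, since the largest eigenvalue tends to $1+Tt_1(\epsilon)^2$ as $h\to0$. The iteration bound derived from it can nevertheless be improved from $T^{1/2}$ to $T^{1/3}$ in two dimensions and to $T^{3/8}$ in three. For almost every box and Poisson ratio it cannot be improved further. In the natural norm and the fine-mesh limit, the whole worst-case curve is then given by \eqref{law}.

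The results assume exact arithmetic and exact block solves, and the upper bounds concern GMRES without restarts. The proof of the lower bound does not identify a specific box or Poisson ratio, and it does not say how small $h$ must be for a given $T$. In the Euclidean norm we have proved only the lower bound. We do not know whether \eqref{law} holds for generic domains other than boxes.

\appendix

\section{The polynomial problem for general spectra}
\label{app}

Let $d\in\{2,3\}$, let $W>0$ be arbitrary, and put $\hat t_j=(W/j)^{1/d}$. For a nonincreasing positive sequence $t_j\to0$ and $y>0$, define
\begin{equation}
F_n(y)=\sup\big\{|P(iy)|:\ P\text{ real and even},\ \deg P\le2n,\ |P(t_j)|\le1\text{ for all }j\big\}.
\label{Fn}
\end{equation}
Put
\begin{equation}
I_d=\int_0^{\pi/2}\sin^d\vartheta\,d\vartheta,\qquad V=\frac{\pi W}{2I_d},\qquad
\omega_n=\frac{2d}{d+1}V^{-1/d}n^{1+1/d}.
\label{omega}
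\end{equation}
Throughout the appendix, $n\to\infty$ and $y=y_n$ satisfies $\omega_ny\to\sigma\in(0,\infty)$.

We first construct a polynomial from a recurrence with slowly varying coefficients. The zero distributions of such recurrences are described in \cite{KVA}. The estimates needed here are proved directly.

\begin{pro}
\label{pro:upper}
Fix $j_0$. Then $F_n(y)\ge\cosh\sigma-o(1)$, uniformly over all sequences with $t_j\le\hat t_j$ for $j\ge j_0$.
\end{pro}

\begin{proof}
Fix $V'>V$, put $c_m=(m/2V')^{1/d}$, and define
\[
p_{-1}=0,\qquad p_0=1,\qquad p_m=2c_mt\,p_{m-1}-p_{m-2}.
\]
For an integer $N\sim n$ to be chosen, let $Q=(-1)^Np_{2N}$ and $r=1/c_{2N}$. The polynomial $Q$ is even and $Q(0)=1$. Also $p_{2N}=\det(2t\diag(c_m)-\mathsf J)$, where $\mathsf J$ is the adjacency matrix of a path with $2N$ vertices. So $Q$ has real zeros $\pm z_j$, with $z_1\ge\dots\ge z_N>0$.

\emph{Size on $[0,r)$.} Let $H_m=p_m^2+p_{m-1}^2-2c_mt\,p_mp_{m-1}$, so that $H_0=1$. For $0\le t<r$ and $1\le m\le2N$, the recurrence gives
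\[
H_m=p_{m-1}^2+p_{m-2}^2-2c_mt\,p_{m-1}p_{m-2}\le\frac{1+c_mt}{1+c_{m-1}t}H_{m-1}.
\]
Thus $H_{2N}\le1+t/r$. Since $H_{2N}\ge(1-t^2/r^2)Q^2$, we obtain
\begin{equation}
|Q(t)|\le(1-t/r)^{-1/2}\qquad(0\le t<r).
\label{Qbound}
\end{equation}

\emph{Zeros beyond $r$.} Let $t\ge r$ and $m_t=2V't^{-d}\le2N$, so that $c_mt=(m/m_t)^{1/d}$. By Sylvester's law of inertia, the number of $z_j\ge t$ equals the number of nonnegative eigenvalues of $\mathsf J-2t\diag(c_m)$. Passing to a principal submatrix cannot increase this number.

Delete the indices divisible by $b=\lceil\sqrt{m_t}\,\rceil$. The adjacency matrix of each remaining full block has eigenvalues $2\cos(\pi i/b)$, $0<i<b$. For $lb\le m_t$, the $l$th block therefore contributes at least $\frac b\pi\arccos\big((lb/m_t)^{1/d}\big)-1$ nonnegative eigenvalues. Since $\int_0^1\arccos(u^{1/d})\,du=I_d$, summing over $l$ gives
\[
\#\{j:z_j\ge t\}\ge\frac{I_d}{\pi}m_t-C(1+\sqrt{m_t})=\frac{V'}{V}Wt^{-d}-C(1+\sqrt{m_t})\ge Wt^{-d}-j_1 .
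\]
Here $j_1\ge j_0$ is an integer independent of $t$ and $N$. Let $J$ be the largest integer with $\hat t_{J+j_1}\ge r$. Then $z_j\ge\hat t_{j+j_1}\ge t_{j+j_1}$ for $j\le J$, and $t_j<r$ for $j>J+j_1$.

\emph{Growth at $iy$.} The numbers $q_m=i^{-m}p_m(iy)$ satisfy $q_m=2c_my\,q_{m-1}+q_{m-2}$, and $c_my=\mathcal O(1/n)$ for $m\le2N$. The matrix taking $(q_{2l-2},q_{2l-3})$ to $(q_{2l},q_{2l-1})$ is
\[
\exp\Big((c_{2l}+c_{2l-1})\,y\begin{bmatrix}0&1\\1&0\end{bmatrix}\Big)
+\mathcal O\big(n^{-2}+(c_{2l}-c_{2l-1})y\big).
\]
The errors sum to $\mathcal O(1/n)$, and $y\sum_{m\le2N}c_m\to\sigma':=(V/V')^{1/d}\sigma$. Hence $Q(iy)=q_{2N}\to\cosh\sigma'$.

\emph{Moving the zeros.} Let $n_1=\lfloor\sqrt n\rfloor$ and $N=n-j_1-n_1$, and define
\[
P(t)=Q(t)\Big(1-\frac{t^2}{r^2}\Big)^{n_1}\prod_{j\le j_1}\Big(1-\frac{t^2}{t_j^2}\Big)
\prod_{j\le J}\frac{1-t^2/t_{j+j_1}^2}{1-t^2/z_j^2}.
\]
This is an even polynomial of degree $2n$ that vanishes at $t_1,\dots,t_{J+j_1}$. At every later $t_j$, each factor in the two products lies in $[0,1]$. So \eqref{Qbound} gives
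\[
\sup_j|P(t_j)|\le\sup_{0\le u<1}(1-u)^{-1/2}(1-u^2)^{n_1}=1+o(1).
\]
At $t=iy$, each factor multiplying $Q$ is at least $1$. Hence $F_n(y)\ge\cosh\sigma'-o(1)$, uniformly in the sequence. Let $V'\downarrow V$.
\end{proof}

For the converse we interpolate at points of the sequence. Their density is a mixture of arcsine densities, as in the description of constrained equilibrium measures in \cite{BR,BK}. The errors are absorbed by a fast decreasing polynomial in the sense of \cite{IT}.

\begin{pro}
\label{pro:lower}
If $(t_j)$ is regular in the sense of \eqref{regular}, then $F_n(y)\le\cosh\sigma+o(1)$.
\end{pro}

\begin{proof}
Fix $\eta\in(0,1)$. Constants may depend on $\eta$ and on the sequence.

\emph{Step 1: the density.} Define $r<R$ by $Vr^{-d}=(1+2\eta)n$ and $VR^{-d}=\eta n$. Let
\[
\chi(s)=\frac2\pi\int_{\max(r,s)}^R\frac{Vd\,u^{-d-1}}{\sqrt{u^2-s^2}}\,du\qquad(0\le s\le R),
\]
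and let $\chi=0$ beyond $R$. The total mass of $\chi$ is $(1+\eta)n$. Its value $\chi_0=\chi(0)$ is given by
\[
\pi\chi_0=\big((1+2\eta)^{1+1/d}-\eta^{1+1/d}\big)\omega_n .
\]
Extending the integral to $(s,\infty)$ gives $\chi(s)\le Wd\,s^{-d-1}$. We also have $\chi\le C\chi_0$ everywhere, and $\chi_0\le\chi(s)\le\chi_0(1+Cs^2/r^2)$ for $s\le r/2$. The logarithmic integral of an arcsine law is constant on its interval and larger outside it. Consequently
\begin{equation}
\int_0^R\log|1-t^2/s^2|\,\chi(s)\,ds\ge0\qquad(t\in\mathbb R).
\label{potential}
\end{equation}

\emph{Step 2: the nodes.} Let $\hat m(s)=\int_0^s\chi$ and $N=\lfloor(1+\eta)n\rfloor$. For $1\le k\le N$, define $s_k\le R$ by $\hat m(s_k)=k$, and put
\[
j(k)=\lceil Ws_k^{-d}\rceil,\qquad \tau_k=t_{j(k)} .
\]
Then $s_k\asymp k/\chi_0$, $j(k)\ge cn$, and $\tau_k=s_k(1+\mathcal O(n^{-\gamma}))$. The two upper bounds on $\chi$ show that $W(s_k^{-d}-s_{k+1}^{-d})$ is at least $1$ and at least $cj(k)/k$. Hence, with a smaller $c$,
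\begin{equation}
j(k)-j(k+1)\ge\max\{1,cj(k)/k\}.
\label{indexgap}
\end{equation}
In particular the $\tau_k$ increase strictly. Put
\[
Z(t)=t\prod_{k\le N}(1-t^2/\tau_k^2),\qquad
w_k=|Z'(\tau_k)|=2\prod_{l\ne k}|1-\tau_k^2/\tau_l^2|,\qquad k_0=n^{\gamma/8}.
\]

\emph{Step 3: $w_k=1+o(1)$ uniformly for $k\le k_0$.} For $l\le k_0^3$ we have $\tau_l=(l/\chi_0)(1+\mathcal O(n^{-\gamma}))$. So for these $l\ne k$,
\[
\frac{1-\tau_k^2/\tau_l^2}{1-k^2/l^2}=1+\mathcal O(k_0n^{-\gamma}).
\]
The product of these ratios is $1+\mathcal O(k_0^4n^{-\gamma})$. The factors with $l>k_0^3$ contribute $1+\mathcal O(1/k_0)$. The claim follows from the sine product identity $2\prod_{l\ge1,\,l\ne k}|1-k^2/l^2|=1$.

\emph{Step 4: a bound for the other nodes.} We show that
\begin{equation}
\log w_k\ge-C(1+kn^{-\gamma})\log n\qquad(k_0<k\le N).
\label{wk}
\end{equation}
Let $t=\tau_k$, let $m(s)=\#\{l:\tau_l\le s\}$, and let $f(s)=\log\max\{|1-t^2/s^2|,n^{-\gamma}\}$. Step 2 gives
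\[
|m(s)-\hat m(s)|\le C\min\{\chi_0s,\ 1+\chi_0s\,n^{-\gamma}\}.
\]
We have $f'=0$ where $|1-t^2/s^2|<n^{-\gamma}$, and $|f'(s)|=2t^2/(s|s^2-t^2|)$ elsewhere. Use \eqref{potential}, integrate by parts, and split the integral at $t/2$ and $2t$. This gives
\[
\sum_{l\ne k}f(\tau_l)\ge\sum_lf(\tau_l)\ge-\int_0^\infty|f'|\,|m-\hat m|\,ds\ge-C(1+kn^{-\gamma})\log n .
\]

It remains to remove the truncation in $f$. It affects only the nodes $\tau_l\ne t$ with $|1-t^2/\tau_l^2|<n^{-\gamma}$. There are at most $C(1+kn^{-\gamma})$ of them, and each changes the sum by at most
\[
C\log n+\log^+\frac{t^2}{|\tau_l-t|}.
\]
Put $j=j(k)$. By \eqref{indexgap}, the indices $j(l)$ of these nodes and $j$ itself are at least $b$ apart, for some integer $b\ge cj/k$. The function $i\mapsto\log^+(t_j^2/|t_i-t_j|)$ is nonincreasing as $i$ moves away from $j$ in either direction. So its sum over these nodes is at most $1/b$ times its sum over all $i\ne j$. By \eqref{regular}, this is at most $Cj^{1-\gamma}/b\le Ckn^{-\gamma}$. This proves \eqref{wk}.

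\emph{Step 5: damping.} Write $t=2R\sin\vartheta$, and put
\[
\Phi(t)=\prod_{i\ge1}\Big(\frac{\sin3^i\vartheta}{3^i\sin\vartheta}\Big)^{e_i},\qquad
e_i=\lfloor3^{-i}n^{1-\gamma/16}\rfloor .
\]
This is an even polynomial in $t$ of degree $o(n)$, with real zeros and $\Phi(0)=1$. Hence $|\Phi(iy)|\ge1$. Also $|\Phi|\le1$ on $[-2R,2R]$, which contains all the nodes.

At $t=\tau_k$ we have $\sin\vartheta\asymp k/n$. Take the least $i\ge1$ with $3^i\sin\vartheta\ge2$. The base of the $i$th factor has modulus at most $1/2$, and $e_i\ge ckn^{-\gamma/16}-1$. Thus $|\Phi(\tau_k)|\le2\exp(-ckn^{-\gamma/16})$. For $k>k_0$ and large $n$, this is at most $w_k$ by \eqref{wk}. Together with Step 3, we get
\[
|\Phi(\tau_k)|/w_k\le1+o(1)\qquad\text{uniformly for }1\le k\le N.
\]

\emph{Step 6: interpolation.} Let $P$ be admissible in \eqref{Fn}. Then $|P(0)|\le1$ by continuity, and $\deg(P\Phi)\le2N$ for large $n$. Interpolate $P\Phi$ at $0$ and $\pm\tau_k$, and combine the terms of opposite nodes. This yields
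\[
|P(iy)|\le|(P\Phi)(iy)|\le(1+o(1))\prod_{k\le N}\Big(1+\frac{y^2}{\tau_k^2}\Big)
\Big(1+\sum_{k\le N}\frac{2y^2}{y^2+\tau_k^2}\Big).
\]
Let $\varsigma=\lim\pi\chi_0y$. We have $y/\tau_k\to\varsigma/(\pi k)$ for each fixed $k$, and $y/\tau_k\le C/k$ for all $k$. By dominated convergence, the right side tends to
\[
\frac{\sinh\varsigma}{\varsigma}\cdot\varsigma\coth\varsigma=\cosh\varsigma .
\]
Finally, $\varsigma\to\sigma$ as $\eta\to0$.
\end{proof}

\end{document}
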